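# Comparative plausibility in neighbourhood models: flat axioms and the limits of strong completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical models of Dalmonte and Girlando show that their logics of comparative plausibility are strongly complete. We determine how far this extends to additional flat axioms, in which every variable lies under exactly one modality. Let L be any of their nine logics without weak centering. Every extension of L by a flat axiom is decidable and has the finite model property. Nevertheless, for each Σ³₁ sentence σ of higher-order arithmetic, we construct a flat theorem of Lewis' logic V≼ whose addition to L gives a logic that is strongly complete for its frames if and only if σ is true. In particular, there is a decidable logic between the minimal neighbourhood logic and V≼ whose strong completeness is equivalent to the continuum hypothesis. The bound is exact: the strong completeness problem for flat axioms over L is many-one equivalent to Σ³₁ truth. When Lewis' connection axiom is added, the same problem becomes decidable.

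*Keywords:* Comparative plausibility, neighbourhood semantics, strong completeness, canonical model, continuum hypothesis.

## 1 Introduction

In *Counterfactuals* [6], Lewis interpreted the comparison A ≼ B over nested systems of spheres. Dalmonte and Girlando [2] kept the truth condition and dropped nesting. They obtained a family of logics of comparative plausibility in neighbourhood models (CPN logics). The weakest of these, N≼, becomes Lewis' logic V≼ on adding the connection axiom. Their completeness proof uses a canonical model and therefore gives *strong* completeness: every consistent set of formulas is satisfiable. They also propose extending the framework to further semantic conditions. We ask which further axioms preserve strong completeness.

For axioms without nested modalities, one might expect a uniform positive answer. Lewis [7] proved that such axioms give weakly complete logics, and Surendonk [9] proved strong completeness; see also [4]. These results concern Scott–Montague frames, where ≼ is interpreted at each world by an arbitrary relation between sets of worlds. The semantics of [2] is more demanding: a set that is at least as plausible as each member of a family is at least as plausible as its union. Schröder and Pattinson [8] give a sufficient criterion for strong completeness over structured semantics of this general kind, together with examples of failure. For conditional logics, a familiar source of failure is the limit assumption [12].

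Much stronger negative results are known for richer axioms or languages. Thomason reduced second-order logic to modal consequence [10] and proved Kripke completeness undecidable [11], using nested modalities. Kocurek, Walsh and Weiss [5] recently showed that first-order conditional logic over Stalnaker's semantics is not recursively axiomatisable. We are not aware of an earlier classification of the strong completeness problem for flat axioms, or of a flat logic whose strong completeness is independent of set theory.

We consider the nine CPN logics without weak centering (Sec. 2). Their extensions by a flat axiom all have the finite model property, and their strong completeness is a Σ³₁ statement (Sec. 3). Our main result is the converse (Secs. 4 and 5): *every* Σ³₁ sentence is equivalent to the strong completeness of such an extension, and the axiom can be chosen among the theorems of V≼. Hence no criterion expressible in third-order arithmetic identifies the flat axioms for which a canonical model construction can succeed.

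The phenomenon depends on dropping nesting. In the presence of the connection axiom, strong completeness is decided by a finite test (Sec. 6). We end with some remaining questions (Sec. 7).

## 2 Neighbourhood semantics

We work in ZFC. Formulas are given by A ::= p | ⊥ | A → A | A ≼ A, over a countably infinite set of variables.

**Definition 2.1** A *frame* is a pair (W, N), where W ≠ ∅ and each N(w) is a family of non-empty subsets of W, called *neighbourhoods*. A *model* adds a valuation. The Boolean connectives are classical, and w ⊩ A ≼ B iff every α ∈ N(w) containing a world that forces B contains a world that forces A.

The logic N≼ extends classical logic with:

- (cpr) from A → B infer B ≼ A;
- (tr) (A ≼ B) ∧ (B ≼ C) → (A ≼ C);
- (or) (A ≼ B) ∧ (A ≼ C) → (A ≼ B ∨ C).

We use the following further axioms and frame conditions from [2].

| | Axioms | Condition |
|---|---|---|
| N | ¬(⊥ ≼ ⊤) | N(w) ≠ ∅ |
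| T | (⊥ ≼ A) → ¬A | w ∈ ⋃N(w) |
| U | D → (⊥ ≼ ¬D) and ¬D → (⊥ ≼ D), for D = ⊥ ≼ A | ⋃N(v) = ⋃N(w) for v ∈ ⋃N(w) |
| A | the same two schemes, for D = A ≼ B | N(v) = N(w) for v ∈ ⋃N(w) |

Throughout, L is one of the nine logics obtained from N≼ by adding at most one of N, T and at most one of U, A. An *L-frame* satisfies the corresponding conditions. The connection axiom co is (p ≼ q) ∨ (q ≼ p). Adding it to N≼ gives V≼ [2].

**Definition 2.2** A formula is *flat* if it is a Boolean combination of formulas A ≼ B with A and B propositional. The logic L + φ has all substitution instances of φ as additional axioms. A set is *consistent* if no finite conjunction of its members is refutable. The logic L + φ is *strongly complete* if every consistent set is true at some world of a model on an L-frame validating φ.

Clearly L + φ is sound for these frames. It is convenient to work with the dual of ≼: in a Boolean algebra, we write a ⊑ b for ¬a ≼ ¬b.

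**Definition 2.3** A *plausibility algebra* is a Boolean algebra with a transitive relation ⊑ such that:

- a ≤ b implies a ⊑ b;
- a ⊑ b and a ⊑ c imply a ⊑ b ∧ c;
- 1 ⊑ a implies a = 1.

It is *full* if it is a power set 𝒫(S) and there is a family 𝒩 of non-empty sets with union S such that X ⊑ Y iff every member of 𝒩 included in X is included in Y.

A *theory* will mean a finite set of universal first-order sentences. A flat formula can be read as a universal sentence about plausibility algebras. Conversely, every theory of these algebras is effectively equivalent to a flat formula, since a = b can be written 1 ⊑ (a ↔ b). We identify the two. Each world w of a frame determines a full algebra on 𝒫(⋃N(w)), and the frame validates a flat φ iff all these algebras satisfy φ.

We regard a Boolean algebra as the algebra of clopen subsets of its Stone space. The next definition also applies to the other kinds of algebras introduced below. Embeddings preserve and reflect all relations.

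**Definition 2.4** A *full extension* of an algebra 𝔅 is a full algebra on the power set of its Stone space that has 𝔅 as a substructure. A theory T is *extendable* if every countable model of T has a full extension satisfying T. It is *representable* if every countable non-trivial model of T embeds in a full model of T.

The sets in the next lemma are the algebraic form of the cuts in the truth lemma of [2].

**Lemma 2.5** Every plausibility algebra has a full extension whose neighbourhoods are closed, and nested if the algebra satisfies co. In particular, finite plausibility algebras are full.

*Proof.* Let α_c = ⋂{b : c ⊑ b}, and take the non-empty sets α_c as neighbourhoods. The set α₁ is the whole space. Since {b : c ⊑ b} is a filter, compactness gives α_c ⊆ a iff c ⊑ a.

If a ⊑ b, then α_c ⊆ a implies α_c ⊆ b by transitivity. If a ⋢ b, then α_a is included in a and not in b. Finally, a ⊑ c implies α_a ⊆ α_c, which gives nesting under co. ∎

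**Lemma 2.6** Let 𝔅′ be a full extension of 𝔅 with closed neighbourhoods.

(i) A finite set of Boolean equations, Boolean inequations and conditions s ⋢ t that is satisfiable in 𝔅′ is satisfiable in 𝔅.

(ii) If there are finitely many neighbourhoods, the same holds for all quantifier-free formulas.

*Proof.* Let X̄ be a satisfying tuple. Colour each point x of the Stone space S by {i : x ∈ X_i}. Let α₁, …, α_h consist of S together with one witnessing neighbourhood for each condition s ⋢ t in case (i), or all neighbourhoods in case (ii). Choose a finite set Y such that, for each j, every colour occurring on α_j occurs on Y ∩ α_j.

For each x, choose a clopen U_x containing x that misses Y∖{x} and every α_j not containing x. Take a finite subcover, shrink it to a clopen partition, and give the piece coming from U_x the colour of x. Points of Y keep their colours, and every point of α_j receives the colour of a point of α_j. Thus each α_j carries the same colours as before.

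The new colouring defines a clopen tuple X̄′ such that α_j ⊆ s(X̄) iff α_j ⊆ s(X̄′), for every Boolean term s. This tuple is as required. ∎

## 3 Canonical models for flat extensions

We first reduce strong completeness to the two algebraic properties.

**Proposition 3.1 (Transfer)** Let φ be flat. If φ is extendable, then L + φ is strongly complete. If φ is not representable, then some (L + φ)-consistent set of flat formulas is satisfiable in no frame validating φ.

*Proof.* (Canonical model) Let W be the set of maximal consistent sets of L + φ. For Φ ∈ W, the set I_Φ = {A : ⊥ ≼ A ∈ Φ} is an ideal of the Lindenbaum algebra, by (cpr), (tr) and (or). The quotient has Stone space S_Φ = {Ψ ∈ W : Ψ ∩ I_Φ = ∅}.

On the quotient, put [A] ⊑ [B] iff ¬A ≼ ¬B ∈ Φ. To see that this is well defined, suppose [A] = [A′]. Then Φ contains A ≼ ⊥ and ⊥ ≼ A′ ∧ ¬A. It therefore contains A ≼ A ∨ (A′ ∧ ¬A), hence A ≼ A′, and symmetrically A′ ≼ A. The rule and axioms of N≼ now make the quotient a countable plausibility algebra 𝔅_Φ. It satisfies φ, since Φ contains every instance of φ.

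Let N(Φ) be the neighbourhood family of any full extension of 𝔅_Φ, chosen as a function of the ≼-formulas in Φ. Give the variables their usual canonical valuation. By induction, Φ ⊩ A iff A ∈ Φ; the modal step is the definition of a full extension.

This is an L-frame, because ⋃N(Φ) = S_Φ. Axiom N gives S_Φ ≠ ∅, and T gives Φ ∈ S_Φ. If Ψ ∈ S_Φ, the axioms U give I_Ψ = I_Φ, and the axioms A make Ψ and Φ agree on all ≼-formulas. When φ is extendable, we choose extensions satisfying φ, and the frame validates φ.

(Unsatisfiable set) Let 𝔅 be a countable non-trivial model of φ that embeds in no full model of φ. Choose an assignment of the variables onto 𝔅, and let Γ be the set of flat formulas true under it.

A finite subset of Γ holds in a finite subalgebra, which is full, say with neighbourhood family 𝒩 on S. The frame on S with constant neighbourhood function 𝒩 is an L-frame validating φ, and it satisfies that subset. So Γ is consistent. But Γ expresses the quantifier-free diagram of 𝔅. If it held at a world of a frame validating φ, then 𝔅 would embed in the full algebra of that world. ∎

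For example, Lemmas 2.5 and 2.6(i) show that L + φ is strongly complete whenever φ is a disjunction of flat formulas of the form A ≼ B.

**Lemma 3.2 (Filtration)** Let φ be flat, let w₀ be a world of a model on an L-frame, and let Σ be closed under subformulas. Suppose that either the frame validates φ, or Σ is finite and all instances of φ are true everywhere. Then there is a model on an L-frame validating φ, whose worlds are subsets of Σ, in which some world agrees with w₀ on Σ.

*Proof.* If L includes U or A, first restrict the model to {w₀} ∪ ⋃N(w₀). Then ⋃N, respectively N, is constant.

Let π(w) be the set of formulas of Σ true at w, and choose s(x) with π(s(x)) = x for each x in the range of π. On this range put N′(x) = {π[α] : α ∈ N(s(x))}, and make p true at x iff p ∈ x. This is an L-frame, and induction shows that x forces exactly those formulas of Σ that belong to x.

Any valuation of the new frame pulls back along π. Since φ is flat, it holds at x iff it holds at s(x) under the pulled-back valuation. If Σ is finite, the pulled-back sets are definable. Either hypothesis therefore makes φ valid. ∎

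The following is a version of Lewis' theorem [7] for the present semantics.

**Theorem 3.3 (Finite models)** For flat φ, the logic L + φ is weakly complete for its finite frames and is decidable.

*Proof.* A non-derivable formula A fails in the canonical model above, with the extensions given by Lemma 2.5. Filter this model through the set Σ of subformulas of A. The resulting countermodel has at most 2^|Σ| worlds. ∎

**Definition 3.4** Let 𝔸 be the three-sorted structure (ω, 𝒫(ω), 𝒫(𝒫(ω))), with its two membership relations and equality of numbers. A *Σ³₁ sentence* has the form ∃R₁ … ∃R_r χ, where the R_i range over relations on 𝔸 of specified sorts and χ is first-order.

This is the usual class. Addition and multiplication can be included among the R_i and fixed by the second-order Peano axioms. In particular, every sentence of third-order arithmetic is Σ³₁.

**Theorem 3.5 (Upper bound)** From a flat φ one can compute a Σ³₁ sentence that is true iff L + φ is strongly complete.

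*Proof.* By Lemma 3.2, with Σ the set of all formulas, we need only consider models whose worlds are subsets of ω. By choice, strong completeness is equivalent to the existence of relations World(Γ, x), Nb(Γ, x, α) and Forces(Γ, x, A) that describe, for each consistent Γ, a model of Γ on an L-frame validating φ.

Here A is coded by a number, Γ and x by subsets of ω, and α by a subset of 𝒫(ω). Consistency, the frame conditions and the forcing clauses are first-order over 𝔸 with arithmetic. So is validity of φ, with one quantifier over subsets of 𝒫(ω) for each variable. ∎

## 4 Selection algebras for Σ³₁ sentences

Fix a Σ³₁ sentence σ. We encode it first in algebras with several relations. The next section reduces these to the single relation ⊑.

**Lemma 4.1 (Normal form)** From σ one can compute finitely many sorted relation symbols, some designated *serial* and having a number as last argument, and a quantifier-free formula

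θ = Q₀(ū, n) → θ′(ū),

with Q₀ serial, such that σ is true iff there are relations on 𝔸 satisfying the universal closure of θ and ∀v̄∃n Q(v̄, n) for every serial Q.

*Proof.* Name each subformula of the first-order part of σ by a new relation symbol. The intended meanings of these symbols, and the truth of that first-order part, are expressed by universal sentences and sentences ∀v̄∃u P(v̄, u).

If u is not a number variable, let y be a variable of the next lower sort. Using new symbols H and P′, replace ∀v̄∃u P(v̄, u) by ∀v̄∀u∃y P′(v̄, u, y) and the universal closure of

P′(v̄, u, y) → P(v̄, u) ∨ ¬(y ∈ u ↔ H(v̄, y)).

These imply the old sentence: take u = {y : H(v̄, y)}. Conversely, let H describe a chosen witness for each v̄, and define P′ by the right-hand side. The required y exists by extensionality.

After at most two rounds, all existential variables are numbers. Let θ′ be the conjunction of the matrices of the universal sentences. Adding a fresh serial Q₀ as displayed does not affect satisfiability. ∎

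A predicate on a Boolean algebra is *additive* if it is false at 0 and holds of y ∨ y′ iff it holds of y or of y′. The following structures are versions, with several arguments, of Chellas' selection functions [1].

**Definition 4.2** A *selection algebra* is a non-trivial Boolean algebra with finitely many relations E(x̄; y), each additive in y. It is *full* if it is a power set 𝒫(S) and there are sets F_E(x̄) ⊆ S such that E(x̄; y) iff y meets F_E(x̄).

We use relations Num(n, p; y), In(z, x; y) and Top(z; y). We also use a relation E_R(z, v̄; y) for each non-serial symbol R(v̄) and each serial symbol R(v̄, n). If Num(n, p; 1), we call n a *numeral* with *companion* p. We call z *active* if z ≠ 0 and ¬Top(z; z).

Let θ^z result from θ by the following replacements, leaving equalities unchanged.

| Atom | Replacement |
|---|---|
| n ∈ X | n ≤ X |
| X ∈ 𝒴 | In(z, X; 𝒴) |
| R(v̄), with R non-serial | E_R(z, v̄; 1) |
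| Q(v̄, n), with Q serial | E_Q(z, v̄; n) |

**Definition 4.3** The theory T₀ consists of the universal closures of the following statements. In (A1)–(A4), n and n′ are assumed to be numerals with companions p and p′.

- (A1) n ≠ 0, and either n ∧ n′ = 0 or (n, p) = (n′, p′).
- (A2) In(z, x; 1). Moreover, if n ≤ z, then ¬In(z, x; ¬p) when n ≤ x, and ¬In(z, x; p) when n ≰ x.
- (A3) If n ∨ n′ ≤ z and n ≤ p′, then ¬Top(z; n).
- (A4) If z is active, so is z∖n.
- (A5) If z is active, then E_Q(z, v̄; z) for every serial Q.
- (A6) If z is active and the number variables of θ denote numerals below z, then θ^z.

The idea is that a full algebra contains the exact union of an infinite sequence of numerals. Axiom (A3) can force this union to be active, and σ must then hold. A clopen set including infinitely many numerals also contains a point outside them all, which allows us to satisfy (A5) while keeping (A6) vacuous.

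**Lemma 4.4** If T₀ is representable, then σ is true.

*Proof.* For h ∈ ω, let H = {0, …, h}, and let S be the disjoint union of H and 𝒫(H). Define a full algebra on S as follows.

- The numerals are n_i = {i} for i ∈ H, with companions p_i = {j : j < i} ∪ {u ∈ 𝒫(H) : i ∈ u}.
- F_In(Z, X) consists of the single point X ∩ H of 𝒫(H).
- F_Top(Z) is Z with all members of Z ∩ H except the largest removed.
- The relations E_R are empty.

Axioms (A1)–(A3) hold. No element is active, so (A4)–(A6) hold too.

By compactness and Löwenheim–Skolem, T₀ has a countable model with distinct numerals n_i, for i ∈ ω, whose companions satisfy n_i ≤ p_{i+1}. Embed it in a full model of T₀, and put Z = ⋃ n_i. By (A3), F_Top(Z) misses every n_i. Hence Z is active.

Represent a number i by n_i, and a set u ⊆ ω by X_u = ⋃_{i∈u} n_i. By (A1), n_i ⊆ X_u iff i ∈ u. By (A2), the sets F_In(Z, X_u) are non-empty and pairwise disjoint. Represent 𝒰 ⊆ 𝒫(ω) by

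Y_𝒰 = ⋃_{u∈𝒰} F_In(Z, X_u).

Then In(Z, X_u; Y_𝒰) iff u ∈ 𝒰.

Define relations on 𝔸 by evaluating the replacements in the table at these representatives, with z = Z. By (A6), they satisfy θ. For serial Q, (A5) says that F_{E_Q}(Z, v̄) meets Z, and therefore meets some n_i. Thus seriality holds, and Lemma 4.1 gives σ. ∎

For the converse, call a field of subsets of S *compact* if every cover of S by its members has a finite subcover.

**Lemma 4.5** Suppose σ is true. Let 𝔄 be a countable model of T₀ whose Boolean algebra is a compact field on S. For each relation E and tuple x̄ from 𝔄, let a set F_E(x̄) ⊆ S be given that meets y ∈ 𝔄 iff E(x̄; y). Then the maps F_E extend to all tuples of subsets of S so that the resulting full algebra satisfies T₀.

*Proof.* Call a set or tuple *old* if it comes from 𝔄, and *new* otherwise. Any axiom instance involving only old elements will remain true. Put F_Num = ∅ on new tuples. Numerals and companions are then unchanged, and (A1) holds.

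For Z, X ⊆ S, let K(Z, X) be the intersection, over all numerals n ⊆ Z, of the companion of n if n ⊆ X and of its complement otherwise. Every finite subintersection is non-empty: by (A1) and (A2), it includes F_In(1, x), where x is the join of those of the finitely many numerals concerned that are included in X. By compactness, K(Z, X) ≠ ∅. Put F_In(Z, X) = K(Z, X) on new pairs. This gives (A2).

Call Z *pure* if it is the union of the numerals it includes. We define the remaining maps on new tuples beginning with Z, and verify (A3)–(A6) for z = Z.

(Z old and pure) Let the maps have value ∅. By compactness, Z is a finite union of numerals. Since 0 is inactive, (A4) in 𝔄 shows that Z is inactive. Thus (A4)–(A6) are vacuous, and (A3) is inherited.

(Z impure) Choose s ∈ Z outside every numeral included in Z, and let the maps have value {s}. If Z is new, then (A3) holds and Z is inactive.

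If Z is old, (A3) and (A4) are inherited. Axiom (A5) is inherited for old tuples, and holds for new ones because s ∈ Z. For (A6), we need only consider a new tuple ū. Then F_{E_{Q₀}}(Z, ū) = {s} misses every numeral included in Z, so the antecedent of θ^Z is false.

(Z new and pure) The numerals included in Z form a countably infinite set; enumerate them as n₀, n₁, …. Put F_Top(Z) = ∅, so that Z is active and (A3) holds. For every numeral n, the set Z∖n is again new and pure. This gives (A4).

Translate arguments into objects of 𝔸 according to the sort of their position:

n_i* = i,  X* = {i : n_i ⊆ X},  𝒴* = {X* : K(Z, X) meets 𝒴}.

Any other set in a number position is translated as 0. Since K(Z, X) depends only on X*, we have In(Z, X; 𝒴) iff X* ∈ 𝒴*.

Take relations on 𝔸 as in Lemma 4.1. For non-serial R, let F_{E_R}(Z, v̄) be S if R(v̄*) holds, and ∅ otherwise. For serial Q, put

F_{E_Q}(Z, v̄) = ⋃{n_i : Q(v̄*, i)}.

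Seriality gives (A5). Every atom of θ^Z has the truth value of the corresponding atom of θ under the translation, which gives (A6). ∎

## 5 Flat axioms for Σ³₁ sentences

The relation ⊑ is monotone or antitone in each argument, whereas the relations of T₀ need not be. We first obtain monotonicity by coding each argument together with its complement.

**Definition 5.1** A *monotone algebra* is a Boolean algebra with finitely many constants, called *sorts*, that partition 1 into non-zero elements, and finitely many relations G(x; y). Each G has an *output* o_G, which is a join of sorts, and relates only elements x ≤ ¬o_G to elements y ≤ o_G. It is monotone in x, false for x = 0, and additive in y.

The algebra is *full* if it is a power set and there are sets F_G(x) ⊆ o_G such that G(x; y) iff y meets F_G(x).

Let k bound the number of arguments before the semicolon in the relations of T₀. We use sorts o, d₁, …, d_k, d′₁, …, d′_k, and write d = ⋁d_j and d′ = ⋁d′_j. The relations are C with output ¬d, C′ with output d, and a relation G_E with output o for each relation E of T₀.

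The relation C is to be read as adjacency in a bipartite graph. We use the following quantifier-free notions.

- An element x is *saturated* if ¬C(x ∧ d; ¬d∖x) and ¬C(d∖x; x∖d).
- An element u ≤ ¬o is *low* if ¬C(u ∧ d; u ∧ d′), and *high* if ¬C(d∖u; d′∖u). It is *balanced* if it is both.
- The *code* of a tuple is ⟨x̄⟩ = ⋁_j ((x_j ∧ d_j) ∨ (d′_j∖x_j)), where shorter tuples are padded with 0.

**Definition 5.2** The theory T₁ consists of:

- (B1) C(x; y) iff C′(y; x).
- (B2) ¬C(d_j; d′_l) for j ≠ l.
- (B3) For b ∈ {o, d′_j}, we have C(x; b) whenever 0 ≠ x ≤ d_j, and C(d_j; y) whenever 0 ≠ y ≤ b.
- (B4) For u ≤ ¬o and 0 ≠ y ≤ o, the relation G_E(u; y) fails if u is not high, and holds if u is high but not low.
- (B5) The axioms of T₀, restricted to saturated elements, with E(x̄; y) read as G_E(⟨x̄⟩; y ∧ o).

By (B1), C is additive in both arguments, so the saturated elements form a Boolean subalgebra. With the relations in (B5), they form a selection algebra, the *saturated part*.

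**Lemma 5.3** If T₁ is representable, so is T₀.

*Proof.* Let 𝔄 be a countable model of T₀. Take the product of copies of its Boolean algebra, one for each sort, and write x[b] for the coordinate at b. Put

C(x; y) iff x[d_j] ∧ (y[o] ∨ y[d′_j]) ≠ 0 for some j,

and let C′ be the converse. Then (B1)–(B3) hold. The saturated elements are those with all coordinates equal. An element u ≤ ¬o is balanced iff u[d′_j] = ¬u[d_j] for every j.

For balanced u, let G_E(u; y) mean E(u[d₁], u[d₂], …; y[o]), using as many arguments as E requires. For other u, use (B4). This is monotone because high elements are upward closed, low elements are downward closed, and balanced elements form an antichain. We obtain a countable model of T₁ with saturated part isomorphic to 𝔄.

Embed it in a full model of T₁. There, (B1) makes C preserve arbitrary unions in both arguments, so C is induced by a graph. The saturated sets are the unions of its connected components. The saturated part is therefore isomorphic to a full selection algebra on the set of components: F_E(x̄) consists of the components meeting F_{G_E}(⟨x̄⟩). It satisfies T₀, and 𝔄 embeds in it. ∎

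**Lemma 5.4** If σ is true, then T₁ is extendable.

*Proof.* Let 𝔅 be a countable model of T₁. We use the standard adjacency representation of a contact relation (cf. [3]). In the Stone space, join x ∈ d to y ∉ d if C(a; b) holds for all clopen a ≤ d containing x and b ≤ ¬d containing y.

The edge relation is closed. For clopen a and b, C(a; b) holds iff an edge joins a to b. Indeed, if there is no such edge, finitely many clopen rectangles on which C fails cover a × b, and additivity applies. Extend C and C′ to all subsets using this graph.

For b ∈ {o, d′_j}, the points of d_j adjacent to a point of b form a closed set, which is dense in d_j by (B3). So every point of d_j is adjacent to a point of b, and likewise every point of b is adjacent to a point of d_j. Thus (B1)–(B3) hold in the extension, and every component meets every sort. We need three consequences.

(a) *Balanced sets form an antichain.* Suppose u ⊂ u′ are balanced. Choose x ∈ u′∖u and an adjacent y ∈ d ∪ d′. Since u is high, y ∈ u. But then u′ is not low.

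(b) *The code of a saturated tuple is balanced and determines the tuple.* By (B2), each edge within d ∪ d′ joins some d_j to d′_j, so exactly one of its ends lies in the code. A saturated set is determined by its intersection with any one sort.

(c) *If the code of a saturated tuple X̄ is clopen, then each X_j is clopen.* Suppose X is saturated, X ∩ b is clopen, and the sorts b, b′ are linked as in (B3). Then X ∩ b′ and b′∖X are the sets of points of b′ adjacent to the closed sets X ∩ b and b∖X, respectively. Both are therefore closed. Starting from X_j ∩ d_j, this argument reaches every sort.

For clopen u, let the *support* of G_E(u; ·) be the complement in o of the union of the clopen y ≤ o with ¬G_E(u; y). By compactness and additivity, it meets a clopen y ≤ o iff G_E(u; y).

The saturated part of 𝔅 is a compact field on the set of components. For a tuple x̄ from it, let F_E(x̄) consist of the components meeting the support of G_E(⟨x̄⟩; ·). Extend these maps by Lemma 4.5. Now define F_{G_E}(u), for u ⊆ ¬o, as follows.

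| Case | Value |
|---|---|
| u is not high | ∅ |
| u is high and not low | o |
| u is balanced and clopen | the support of G_E(u; ·) |
| u is the non-clopen code of a saturated argument tuple X̄ for E | o ∩ ⋃F_E(X̄) |
| any other balanced u | ∅ |

This is well defined by (b) and monotone by (a). The empty set is not high. The definition satisfies (B4), and agrees with 𝔅 on clopen sets because 𝔅 satisfies (B4). By (c), and since every component meets o, its saturated part is exactly the algebra supplied by Lemma 4.5. Hence (B5) holds. ∎

It remains to replace the sorts and relations by ⊑. An axiom cannot name constants, and must hold also in subalgebras where they are absent. We use a configuration that is unique when present, and whose absence is preserved by Lemma 2.6.

Rename the sorts of T₁ as c₁, …, c_m and its relations as G₁, …, G_s, with outputs o₁, …, o_s. Put g = m + s + 4. Consider an array e = (e_ab), for 0 ≤ a, b < g, of elements called *cells*. Write r_a for the join of row a. List the joins of the rows and of the columns as the *lines* ℓ₀, …, ℓ_{2g−1}.

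For each j, fix a set K_j of j cells outside ℓ_j and outside row 0. This is possible because g² − 2g ≥ 2g. The *basic elements* are the lines ℓ_j and the joins ℓ_j ∨ c with c ∈ K_j. Identify c_b with e_0b for 1 ≤ b ≤ m, and put

D = c₁ ∨ … ∨ c_m,  in_i(x) = x ∧ D ∧ ¬o_i,  out_i(x) = x ∧ o_i.

**Definition 5.5** In a plausibility algebra 𝔅, the array e is a *grid* if its cells partition 1 into non-zero elements, ℓ_j ⋢ 0 for all j, and ℓ_j ∨ c ⋢ ℓ_j for all c ∈ K_j.

For a grid e, let 𝔅[e] be the algebra on the interval [0, D], with sorts c_b, in which

G_i(x; y) iff x ≠ 0 and r_i ∨ x ∨ o_i ⋢ ¬y,

for x ≤ D∖o_i and y ≤ o_i.

The flat formula φ_σ says that, for every grid e, the algebra 𝔅[e] satisfies T₁ and the following holds for all x and y:

(∗) x ⊑ y iff both

1. every basic element below x is below y;
2. for each 1 ≤ i ≤ s such that r_i ≤ x and G_i(in_i(x); out_i(x)), we have in_i(x) ≤ y and ¬G_i(in_i(x); out_i(x)∖y).

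This is a universal sentence, computable from σ. The axioms of plausibility algebras make 𝔅[e] a monotone algebra. If 𝔅 is full, so is 𝔅[e]: for x ≠ 0, take F_{G_i}(x) to be the set of points of o_i that lie in a neighbourhood included in r_i ∪ x ∪ o_i.

**Lemma 5.6 (Coding lemma)** Let e partition a Boolean algebra B into non-zero cells, and let 𝔄 be a monotone algebra on [0, D] with sorts c_b and relations G_i. Define ⊑ by (∗). Then 𝔅 = (B, ⊑) is a plausibility algebra, e is its only grid, and 𝔅[e] = 𝔄. If B is a power set and 𝔄 is full, then 𝔅 is full.

*Proof.* (Fullness) In the full case, take as neighbourhoods the basic sets and the sets

r_i ∪ X ∪ {y}, for 1 ≤ i ≤ s, X ⊆ D∖o_i and y ∈ F_{G_i}(X).

By monotonicity, a set Z includes one of the latter sets with index i iff r_i ⊆ Z and G_i(in_i(Z); out_i(Z)). In that case, the union of those it includes is

r_i ∪ in_i(Z) ∪ (F_{G_i}(in_i(Z)) ∩ Z).

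So these neighbourhoods induce (∗). For general B, this argument applies to every finite subalgebra containing the cells. Hence 𝔅 satisfies the universal axioms of plausibility algebras. By clause 1, e is a grid.

(Recovery) Let x ≤ D∖o_i and y ≤ o_i. The only basic element below r_i ∨ x ∨ o_i is r_i, and both r_i and x are below ¬y. By (∗), r_i ∨ x ∨ o_i ⋢ ¬y therefore holds iff G_i(x; y) holds in 𝔄. Thus 𝔅[e] = 𝔄.

(Uniqueness) Let e′ be a grid. By (∗), every x with x ⋢ 0 lies above a line of e. The g rows of e′ thus lie above g pairwise disjoint lines of e. These are all the rows or all the columns of e. Since they cover 1, the rows of e′ equal them. The same applies to the columns of e′. Consequently, e′ has the same cells as e, and ℓ′_j = ℓ_{π(j)} for a permutation π.

Let c be a cell outside ℓ_j. Then ℓ_j ∨ c lies above no other line. Clause 2 is vacuous for this element: if ℓ_j = r_i with i ≥ 1, one of the two arguments of G_i is 0. So ℓ_j ∨ c ⋢ ℓ_j holds for exactly j such cells, namely those of K_j. Since e′ is a grid, π(j) ≥ j for every j. Therefore π is the identity, and e′ = e. ∎

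**Theorem 5.7 (Lower bound)** From each Σ³₁ sentence σ one can compute a flat theorem φ_σ of V≼ such that, for each of the nine logics L,

L + φ_σ is strongly complete if and only if σ is true.

If σ is false, some consistent set of flat formulas is satisfiable in no frame validating φ_σ.

*Proof.* (Derivability in V≼) An algebra satisfying co has no grid, since r₀ ⊑ r₁ implies r₀ ⊑ r₀ ∧ r₁ = 0, and symmetrically. So φ_σ holds in 𝔅_Φ for every maximal V≼-consistent Φ. It belongs to every such Φ and is therefore derivable.

(σ true) We show that φ_σ is extendable. Let 𝔅 be a countable model of φ_σ. If it has no grid, take the full extension of Lemma 2.5. By Lemma 2.6(i), this has no grid either, so it satisfies φ_σ.

If 𝔅 has a grid e, then 𝔅[e] satisfies T₁. By Lemma 5.4, it has a full extension on 𝒫(D) satisfying T₁. Use this extension and (∗) to define ⊑ on all subsets of the Stone space of 𝔅. By Lemma 5.6, the result is a full model of φ_σ. It extends 𝔅 because (∗) holds in 𝔅. Proposition 3.1 now gives strong completeness.

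(σ false) By Lemmas 4.4 and 5.3, some countable model 𝔄 of T₁ embeds in no full model of T₁. Take the product of its Boolean algebra with g² − m two-element algebras, supplying the remaining cells. Lemma 5.6 gives a countable model 𝔅 of φ_σ with 𝔅[e] ≅ 𝔄.

If 𝔅 embedded in a full model 𝔅′ of φ_σ, then 𝔄 would embed in 𝔅′[e], a full model of T₁. So φ_σ is not representable, and Proposition 3.1 applies. ∎

**Corollary 5.8** For each L, the set of flat φ such that L + φ is strongly complete is many-one equivalent to the set of true Σ³₁ sentences. In particular, it is not definable in third-order arithmetic.

*Proof.* Combine Theorems 3.5 and 5.7. The last assertion follows from Tarski's theorem on the undefinability of truth. ∎

**Example 5.9** The continuum hypothesis CH is a sentence of third-order arithmetic, since maps between sets of reals can be coded by sets of reals. Thus both CH and ¬CH are Σ³₁. The logics

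N≼ + φ_CH  and  N≼ + φ_¬CH

lie between N≼ and V≼, are decidable, and have the finite model property. ZFC proves that exactly one of them is strongly complete. By the theorems of Gödel and Cohen, ZFC does not decide which, provided it is consistent.

## 6 Flat extensions of Lewis' logics

We now add co, which corresponds to nesting. Write a ≺ b when b ≼ a fails.

A finite non-trivial algebra satisfying co is given by a chain of neighbourhoods. Its atoms are totally preordered by ≼. Its *profile* (k₁, …, k_h) lists the sizes of the equivalence classes, starting with the most plausible, and determines it up to isomorphism. A non-zero element is as plausible as the most plausible atom below it. We write (k, 1^j) for the profile consisting of k followed by j ones.

**Theorem 6.1 (Decidability)** Let φ be a flat formula with n variables, and let q = 2ⁿ. For each of the nine logics L, the logic L + (co ∧ φ) is strongly complete iff:

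(†) for every profile P = (k, …) with at most q atoms, if (k, 1^q) satisfies φ, then P satisfies φ.

Hence strong completeness of these logics is decidable.

*Proof.* (⇒) Suppose that (k, 1^q) satisfies φ and P = (k, k₂, …, k_h) does not. A subalgebra of any (k, 1^j) generated by n elements has a profile (k′, 1^{j′}) with k′ ≤ k and j′ < q. This embeds in (k, 1^q), by merging the surplus atoms into a most plausible one. So every (k, 1^j) satisfies φ.

By compactness, co ∧ φ has a countable model with pairwise disjoint non-zero elements a₁, …, a_k and b_r, for r ∈ ℚ, such that

a_l ≼ 1 for all l,  and  a₁ ≺ b_r ≺ b_{r′} for r < r′.

Suppose it embeds in a full model of co ∧ φ. For each 2 ≤ i ≤ h, choose k_i disjoint sets of rationals in (i, i + 1), each with infimum i. Let Y_{i,1}, …, Y_{i,k_i} be the corresponding unions of the sets b_r.

A neighbourhood meeting b_r meets b_{r′} for every r′ < r. Hence the sets Y_{i,l} with the same i are equally plausible. Also, for a suitable r < i + 1,

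Y_{i,l} ≼ b_r ≺ b_{i+1} ≼ Y_{i+1,l′},

and similarly a₁ ≺ b₂ ≼ Y_{2,l}. Enlarge a₁ so that the a_l and the Y_{i,l} form a partition. They generate a subalgebra with profile P, a contradiction. Thus co ∧ φ is not representable, and Proposition 3.1 applies.

(⇐) Assume (†), and let 𝔅 be a countable model of co ∧ φ. We may suppose it is non-trivial. Take the closed nested neighbourhoods of Lemma 2.5 and add their intersection β₀, which is non-empty by compactness. The result is still a full extension, because a clopen set including β₀ includes one of the original neighbourhoods. It satisfies co.

Suppose it refutes φ in a subalgebra with profile P = (k, …) and at most q atoms. By Lemma 2.6(ii), there are infinitely many neighbourhoods. Choose β₀ ⊂ β₁ ⊂ … ⊂ β_q among them. Each of the k most plausible atoms of P meets every neighbourhood, so β₀ has at least k points.

Choose k distinct points of β₀ and one point in each β_i∖β_{i−1}. Surround them by pairwise disjoint clopen sets a₁, …, a_k, b₁, …, b_q, with b_i missing β_{i−1}. Enlarge a₁ to obtain a partition. Then a_l ≼ 1 for every l, and a₁ ≺ b₁ ≺ … ≺ b_q.

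So 𝔅 has a subalgebra with profile (k, 1^q), which satisfies φ. By (†), P satisfies φ, a contradiction. Thus co ∧ φ is extendable, and Proposition 3.1 gives strong completeness. ∎

**Example 6.2** Stalnaker's prohibition of ties is expressed by the flat formula

¬(⊥ ≼ p) ∧ (⊥ ≼ p ∧ p′) → ¬((p ≼ p′) ∧ (p′ ≼ p)).

It holds in every profile (1, 1^j) and fails in (1, 2). Adding it to V≼ therefore destroys strong completeness. This is the familiar obstruction from infinite descending chains (cf. [12]). The proof of Theorem 6.1 shows that, under nesting, such chains account for every failure caused by a flat axiom.

## 7 Conclusions

Weak and strong completeness behave very differently under flat extensions of CPN logics. For the nine logics without weak centering, weak completeness and decidability always survive, whereas strong completeness is exactly as hard as Σ³₁ truth. The lower bound applies to every method of proving strong completeness over neighbourhood frames, since the sets obtained when σ is false have no model on any frame for the logic. Over Lewis' corresponding logics, a finite test suffices.

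Our construction does not cover weak centering. Under that condition no two neighbourhoods of a world are disjoint, so there are no grids and every φ_σ is derivable. Whether a different encoding gives the same lower bound remains open.

The formulas φ_σ are also large and designed for the reduction. It would be interesting to find a short axiom whose strong completeness is independent of ZFC. Another question is the complexity of the problem for flat Horn axioms, which match the restriction in the calculi of [2] to one principal formula on the right.
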